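\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\KK{\mathbb{K}}
\def\ZZ{\mathbb{Z}}
\def\RP{\mathbb{RP}}
\def\CP{\mathbb{CP}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\Hank{\mathrm{Hank}}
\def\Rat{\mathrm{Rat}}
\def\GL{\mathrm{GL}}
\def\val{\mathrm{val}}
\def\rank{\mathrm{rank}\,}
\def\re{\mathrm{Re}\,}

\title{Unavoidable real rank defects in linear Hankel matrices:\\ a Radon--Hurwitz theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa(m)$ be the largest dimension of a linear space of real $m\times m$ Hankel matrices, or equivalently Toeplitz matrices, whose non-zero members are all invertible. It is also the number of variables from which a generic linear Hankel matrix must drop rank at a real point. For unstructured and for symmetric matrices, the corresponding numbers were found by Adams and by Adams, Lax and Phillips. Write $m=2^v\cdot(\text{odd})$. We prove that $\kappa(m)\le\theta(v)$, where $\theta(0),\theta(1),\ldots$ is the sequence $1,2,3,4,5,7,11,12,13,15,19,\ldots$, with $\theta(v+4)=\theta(v)+8$ for $v\ge2$. Equality holds whenever $v\le4$, and for every $v$ once $m$ is large enough in terms of $v$. For these sizes Hankel matrices, which have only $2m-1$ parameters, come within $4$ of the value for all symmetric matrices, and reach it when $v\equiv2\pmod4$. The proof has two parts. A linearization theorem turns any continuous odd family of Hankel matrices into a linear one of larger size, without increasing the maximal corank. The remaining question concerns equivariant maps to the $3$-sphere, and we solve it in every dimension.
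\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Let $H_0,\ldots,H_n$ be real $m\times m$ Hankel matrices. Henrion, Naldi and Safey El Din \cite{HNS15} studied the rank loci
\[
\cH_r=\{x\in\CC^n:\rank(H_0+x_1H_1+\cdots+x_nH_n)\le r\},
\]
and gave an exact algorithm which, for generic input, finds a point in each connected component of $\cH_r\cap\RR^n$. For generic input, a dimension count tells whether the complex set $\cH_r$ is empty. It does not tell whether there is a real point to be found. We ask when the format $(m,n)$ alone forces a real rank defect.

Call a real linear space of matrices \emph{non-singular} if all its non-zero members are invertible. Let $\kappa(m)$ be the largest dimension of a non-singular space of real $m\times m$ Hankel matrices, and let $\kappa_\CC(m)$ be the largest real dimension when complex entries are allowed. Then $\cH_{m-1}\cap\RR^n$ is non-empty for generic input exactly when $n\ge\kappa(m)$ (Corollary~\ref{cor:affine}). Reversing the order of the columns shows that Toeplitz matrices give the same numbers.

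The question also has a meaning in realization theory. The Hankel matrix of a sequence $h_0,\ldots,h_{2m-2}$ is singular exactly when the sequence satisfies a non-trivial linear recurrence on $m$ consecutive terms. So $\kappa(m)$ is the largest dimension of a space of real sequences of this length in which no non-zero member satisfies such a recurrence.

\paragraph*{Related works and state-of-the-art}
For $m=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, the Radon--Hurwitz number is $\rho(m)=8a+2^b$. By Adams' theorem on vector fields on spheres \cite{Adams62}, it is the largest dimension of a non-singular space of real $m\times m$ matrices. Adams, Lax and Phillips \cite{ALP} deduced that for real symmetric matrices of even size the answer is $\rho(m/2)+1$. Au-Yeung \cite{AuYeung} treated the remaining classical symmetry types. Spaces with rank bounded from below are studied, for instance, in \cite{FFL,CP,Causin}.

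Hankel matrices are symmetric, so $\kappa(m)\le\rho(m/2)+1$ for even $m$. We know of no better upper bound in the literature, and of no proof that $\kappa$ is unbounded. The classical methods leave a gap on both sides. The extremal spaces come from Clifford algebras, and that construction does not respect the Hankel structure. The upper bounds come from vector bundles on projective spaces, and do not use it.

On the topological side, non-singular Hankel matrices correspond to rational functions, whose spaces were studied by Brockett \cite{Brockett} and Segal \cite{Segal}. The degrees on the fixed set of \emph{stable} maps between spheres with involution were conjectured by Bredon \cite{Bredon} and determined by Landweber \cite{Landweber}; see also Guillou and Isaksen \cite{GI}. Our problem leads to an unstable version of their question.

\paragraph*{Methodology and main results}
Let $\val(m)$ be the exponent of $2$ in $m$. Put $\theta(0)=1$, $\theta(1)=2$ and, for $v\ge2$,
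\[
\theta(v)=\begin{cases}
2v-1&\text{if }v\equiv2\pmod4,\\
2v-2&\text{if }v\equiv3\pmod4,\\
2v-3&\text{if }v\equiv0,1\pmod4.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $v=\val(m)$.
\begin{itemize}
\item[(a)] One has $v+1\le\kappa(m)\le\theta(v)$ and $\kappa_\CC(m)\le\theta(v+1)$. In particular $\kappa(m)=v+1$ if $32$ does not divide $m$.
\item[(b)] There is a number $m_0(v)$, depending only on $v$, such that
\[
\kappa(m)=\theta(v)\quad\text{and}\quad\kappa_\CC(m)=\theta(v+1)\qquad\text{if }m\ge m_0(v).
\]
\end{itemize}
\end{theorem}

For $v\ge2$, the value $\theta(v)$ is smaller than the value for symmetric matrices by $0,1,4,3$ according as $v\equiv2,3,0,1\pmod 4$. Our proof gives no explicit bound on $m_0(v)$ when $v\ge5$, and we do not know whether a threshold is really needed. Non-singularity is an open condition, so the real spaces in the theorem can be spanned by rational matrices. For a fixed higher corank and large $m$, we determine the analogous number up to an additive constant (Corollary~\ref{cor:corank}).

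The extremal spaces in (b) are not given by formulas. We show instead that linearity is no constraint once the size may grow: any continuous odd map from a sphere to Hankel matrices can be replaced by a linear one, whose maximal corank is no larger and whose size stays in the same class modulo a large power of two (Proposition~\ref{prop:lin}). Enlarging a matrix in order to linearize it is an old idea, see e.g.\ \cite{AB}. Here one must also keep the Hankel structure and avoid constant terms. We do this with the classical degeneration of a rational normal curve into a tree of such curves, together with a density argument. A related degeneration, from Hankel to tridiagonal determinants, is used in \cite{Ferman} to prove circuit lower bounds.

By Segal's theorem, the continuous problem in large size is equivalent to the following one. Let an involution act linearly on each of $S^{k+1}$ and $S^3$, fixing a circle. Which degrees can an equivariant map $S^{k+1}\to S^3$ have on these circles? Proposition~\ref{prop:deg} gives the answer for all $k$. There are two obstructions: Landweber's, and the same one applied to an equivariant James--Hopf invariant. Both are sharp together, essentially because the $2$-torsion in the homotopy groups of $S^3$ has exponent $4$.

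\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and gives the basic gluing operations. In Section~\ref{sec:main} we state Propositions~\ref{prop:lin} and~\ref{prop:deg} and deduce Theorem~\ref{thm:main}. Section~\ref{sec:cons} draws the consequences for rank loci. The two propositions are proved in Sections~\ref{sec:lin} and~\ref{sec:deg}. Section~\ref{sec:values} compares the first values with the classical ones.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph*{Basic notations}
Let $\KK$ be $\RR$ or $\CC$. We write $\cP_m$ for the polynomials in $\KK[t]$ of degree less than $m$, and $\Hank_m(\KK)$ for the space of matrices $(h_{i+j})_{0\le i,j<m}$ over $\KK$.

An \emph{odd family} of size $m$ is a continuous map $T\colon S^{k-1}\to\Hank_m(\KK)$ with $T(-x)=-T(x)$. A \emph{linear family} is an $\RR$-linear map $\RR^k\to\Hank_m(\KK)$. The \emph{defect} of a family of matrices or of bilinear forms is its largest corank on $S^{k-1}$. Non-singular spaces of dimension $k$ are the images of linear families of defect $0$. Since the sphere is compact, a small uniform perturbation does not increase the defect.

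\paragraph*{Hankel structure}
We view a Hankel matrix as the bilinear form $(u,w)\mapsto\varphi(uw)$ on $\cP_m$, where $\varphi(t^i)=h_i$. By Lagrange interpolation, the \emph{evaluation forms} $u(z)w(z)$ at any $2m-1$ distinct points $z\in\KK$ are a basis of $\Hank_m(\KK)$.

Let $\Rat_m(\KK)$ be the space of fractions $P/Q$ with $P,Q\in\KK[t]$ coprime, $Q$ monic of degree $m$ and $\deg P<m$. Expand $P/Q=\sum_{i\ge0}h_it^{-i-1}$. By Kronecker's theorem (see \cite{Brockett}), the coefficients $h_0,\ldots,h_{2m-1}$ define a homeomorphism
\begin{equation}\label{eq:kron}
\Rat_m(\KK)\;\cong\;\{H\in\Hank_m(\KK):\det H\ne0\}\times\KK ,
\end{equation}
where the last factor records $h_{2m-1}$. It commutes with multiplication by $-1$.

\paragraph*{Spheres with involution}
Let $X_k$ be the unit sphere of $\CC\times\RR^k$ with the involution $(z,y)\mapsto(z,-y)$. It has dimension $k+1$, and its fixed set is a circle. Let $S^{k\sigma}$ be the one-point compactification of $\RR^k$ with the involution $y\mapsto-y$, based at $\infty$. Then $X_k\cong S^1\wedge S^{k\sigma}$.

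An equivariant map $X_k\to X_l$ has a \emph{fixed degree}, which is its degree on the fixed circles, and an \emph{underlying class} in $\pi_{k+1}(S^{l+1})$. After a rotation of $z$ we may assume that it is based. Based maps can be added using the coordinate $S^1$, and both invariants are additive. Hence
\[
D_k=\{\text{fixed degrees of equivariant maps }X_k\to X_2\}
\]
is a subgroup of $\ZZ$.

We shall use the following standard \emph{lifting principle}. Let $Y\to Y'$ be an equivariant map which is $N$-connected as an ordinary map. Let $Z$ be obtained from $Z_0$ by attaching pairs of cells of dimension at most $N$, exchanged by the involution. Then an equivariant map $Z\to Y'$, with a given equivariant lift to $Y$ on $Z_0$, lifts to $Y$ up to equivariant homotopy relative to $Z_0$. Indeed, one lifts one cell of each pair and extends by symmetry.

\paragraph*{Hankel limits}
Let $E$ be a $\KK$-vector space of dimension $m$, and let $A$ be an $\RR$-linear map from $\RR^k$ to the symmetric bilinear forms on $E$. We call $A$ a \emph{Hankel limit} if it is a limit of such maps, each of which becomes a linear family of Hankel matrices in a suitable basis of $E$. A limit of Hankel limits is a Hankel limit. If $A$ is a Hankel limit of defect $c$, then there is a linear family of size $m$ and defect at most $c$.

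\begin{lemma}\label{lem:glue}
The following are Hankel limits.
\begin{itemize}
\item[(a)] The direct sum of two linear families.
\item[(b)] Over $\RR$, the form $\re H$ on $\CC^n=\RR^{2n}$, where $H$ is a complex linear family of size $n$. Moreover $\re H(x)$ and $H(x)$ have the same kernel.
\item[(c)] The form
\[
A(x)(u,w)=\sum_{j=1}^NB_j(x)\bigl(u_0(\tau_j)+u_j,\;w_0(\tau_j)+w_j\bigr)
\]
on $E=\cP_s\oplus(t\cP_M)^N$, where $u=(u_0,\ldots,u_N)$, $w=(w_0,\ldots,w_N)$, the $B_j$ are linear families of size $M+1$, and the points $\tau_j\in\KK$ need not be distinct.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\iota\colon E\to Q^{-1}\cP_m$ is an isomorphism, for some non-zero $Q\in\KK[t]$. If $Q(z)\neq0$, the form $\iota u(z)\,\iota w(z)$ has the Hankel matrix $(z^{i+j}/Q(z)^2)$ in the basis $\iota^{-1}(t^i/Q)$. If $\KK=\RR$ and $z$ is complex, the real part of any complex multiple of this form is a real Hankel matrix. In each case we give such isomorphisms $\iota_\varepsilon$, for real $\varepsilon>0$.

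For (c) we may assume, by a limit, that the $\tau_j$ are distinct. Put
\[
\iota_\varepsilon u(t)=u_0(t)+\sum_{j=1}^Nu_j\Bigl(\frac{\varepsilon}{t-\tau_j}\Bigr).
\]
By partial fractions, this is an isomorphism onto $Q^{-1}\cP_{s+NM}$ with $Q=\prod_j(t-\tau_j)^M$. For $z\ne0$,
\[
\lim_{\varepsilon\to0}\iota_\varepsilon u(\tau_j+\varepsilon/z)=u_0(\tau_j)+u_j(z).
\]
Expand each $B_j(x)$ in evaluation forms at $2M+1$ non-zero points $z$, with coefficients $c_{j,z}(x)$ linear in $x$. Then $A$ is the limit of the families
\[
\sum_{j,z}c_{j,z}(x)\;\iota_\varepsilon u(\tau_j+\varepsilon/z)\;\iota_\varepsilon w(\tau_j+\varepsilon/z).
\]

For (a), take $\tau_1=0$, $\tau_2=1$ and
\[
\iota_\varepsilon(u_1,u_2)(t)=\sum_{j=1}^2\frac{\varepsilon}{t-\tau_j}\,u_j\Bigl(\frac{\varepsilon}{t-\tau_j}\Bigr).
\]
The value at $\tau_j+\varepsilon/z$ tends to $z\,u_j(z)$. We conclude as before, after dividing the coefficients by $z^2$.

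For (b), use the same formula with $\tau_1=i$, $\tau_2=-i$, $u_1=u$ and $u_2=\bar u$, the polynomial with conjugate coefficients. This is an $\RR$-linear isomorphism from $\CC^n$ onto the real fractions in $(t^2+1)^{-n}\cP_{2n}$. Evaluate at the points $i+\varepsilon/z$ and take real parts. Finally, if $\re H(x)(u,w)=0$ for all $w$, replacing $w$ by $iw$ gives $H(x)(u,w)=0$.
\end{proof}

A first supply of non-singular spaces follows by doubling.

\begin{lemma}\label{lem:seed}
If $2^{k-1}$ divides $m$, then $\kappa(m)\ge k$.
\end{lemma}

\begin{proof}
The Hilbert matrix $C_n=(1/(i+j+1))_{0\le i,j<n}$ is Hankel and positive definite. This settles $k=1$. Let $H$ be a real linear family on $\RR^k$ of size $n$ and defect $0$, and consider the complex family $H(x)+iyC_n$ on $\RR^{k+1}$. If $u\neq0$ is in its kernel, the imaginary part of $\bar u^{T}(H(x)+iyC_n)u=0$ gives $y=0$, and then $x=0$. So this family has defect $0$. Lemma~\ref{lem:glue}(b) gives $\kappa(2n)\ge k+1$.
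\end{proof}

\section{Reduction to topology and proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{The two main steps}

The first step, proved in Section~\ref{sec:lin}, removes the requirement of linearity.

\begin{proposition}\label{prop:lin}
Let $k\ge2$, and suppose that there is an odd family on $S^{k-1}$ over $\KK$, of size $s$ and defect $c$. Then for every sufficiently large $m\equiv s\pmod{2^{k-1}}$ there is a linear family on $\RR^k$ over $\KK$, of size $m$ and defect at most $c$.
\end{proposition}

The second step, proved in Section~\ref{sec:deg}, computes the groups $D_k$. Define $e(k)$ by
\[
\begin{array}{c|ccccccccc}
k&2&3&4&5&6&7&8&9&10\\\hline
e(k)&0&1&2&3&4&4&5&5&5
\end{array}
\qquad e(k+8)=e(k)+4\ \text{ for }k\ge3.
\]
Then $e(k)\le k-2$, and for $k\ge2$ and $v\ge0$,
\begin{equation}\label{eq:theta}
k\le\theta(v)\iff e(k)+1\le v.
\end{equation}

\begin{proposition}\label{prop:deg}
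For all $k\ge2$, one has $D_k=2^{e(k)}\ZZ$.
\end{proposition}

\subsection{Odd families and equivariant maps}

\begin{lemma}\label{lem:nec}
Let $k\ge2$, and suppose that there is an odd family on $S^{k-1}$ of size $m$ and defect $0$. If $\KK=\CC$, then $m\in D_k$. If $\KK=\RR$, then $m$ is even and $m/2\in D_k$.
\end{lemma}

\begin{proof}
Taking $h_{2m-1}=0$ in \eqref{eq:kron}, we get a continuous map $x\mapsto P_x/Q_x\in\Rat_m(\KK)$ with $P_{-x}=-P_x$ and $Q_{-x}=Q_x$.

Let $\KK=\CC$. For $(z,rx)\in X_k$ with $r>0$ and $x\in S^{k-1}$, put
\[
F(z,rx)=\bigl(r^mQ_x(z/r),\;r^mP_x(z/r)\bigr)\in\CC^2 .
\]
This extends continuously by $F(z,0)=(z^m,0)$. It never vanishes, because $P_x$ and $Q_x$ are coprime. Hence $F/|F|$ is an equivariant map $X_k\to X_2$ of fixed degree $m$.

Let $\KK=\RR$. We separate roots by half-planes, as in the treatment of real rational functions in \cite{Segal}. The monic polynomial $Q_x+iP_x$ has no real root. Let $A_x$ be its monic factor formed by the roots in the upper half-plane. It depends continuously on $x$, and its degree $n$ is constant since $S^{k-1}$ is connected. Replacing $x$ by $-x$ conjugates $Q_x+iP_x$, so $n=m-n$. A common root of $A_x$ and $A_{-x}$ would be a common root of $P_x$ and $Q_x$. Therefore
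\[
x\longmapsto\frac{A_x-A_{-x}}{A_x+A_{-x}}
\]
is a continuous odd map to $\Rat_n(\CC)$. The previous paragraph gives $n\in D_k$.
\end{proof}

\begin{lemma}\label{lem:suf}
If $n\in D_k$ and $n\ge k\ge 2$, there is a complex odd family on $S^{k-1}$ of size $n$ and defect $0$.
\end{lemma}

\begin{proof}
Let $F=(F_1,F_2)\colon X_k\to X_2\subset\CC^2$ be equivariant of fixed degree $n$. For $x\in S^{k-1}$ and $|z|\le1$, put
\[
f_x(z)=\frac{F_2}{F_1}\Bigl(z,\sqrt{1-|z|^2}\;x\Bigr)\in\CP^1 .
\]
Then $f_{-x}=-f_x$, and $f_x=0$ on the unit circle. Collapsing this circle to the point $\infty$, we regard $f_x$ as a map $\CP^1\to\CP^1$ with $f_x(\infty)=0$. On the disc, $F$ is a lift of $f_x$ through the Hopf fibration, and its boundary runs $n$ times around a fibre. So $f_x$ has degree $n$, for a suitable orientation of the disc.

Let $\Omega_n$ be the space of continuous maps $\CP^1\to\CP^1$ of degree $n$ sending $\infty$ to $0$. Segal's theorem \cite[Proposition 1.1]{Segal} states that the inclusion $\Rat_n(\CC)\subset\Omega_n$ is $n$-connected. It commutes with $f\mapsto-f$. By the lifting principle there is a continuous odd map $S^{k-1}\to\Rat_n(\CC)$, and we apply \eqref{eq:kron}.
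\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound in (a) is Lemma~\ref{lem:seed}. Consider a non-singular space of dimension $k\ge2$. By Lemma~\ref{lem:nec} and Proposition~\ref{prop:deg}, we have $e(k)+1\le v$ in the real case and $e(k)\le v$ in the complex case. The upper bounds follow from \eqref{eq:theta}.

For (b), fix $k\ge2$. The multiples of $2^{e(k)}$ form finitely many classes modulo $2^{k-1}$. In each class choose some $s\ge k$. By Proposition~\ref{prop:deg} and Lemma~\ref{lem:suf}, there is a complex odd family of size $s$ and defect $0$. Proposition~\ref{prop:lin} then shows that $\kappa_\CC(n)\ge k$ for all sufficiently large multiples $n$ of $2^{e(k)}$. By Lemma~\ref{lem:glue}(b), $\kappa(m)\ge k$ for all sufficiently large multiples $m$ of $2^{e(k)+1}$. Now take $k=\theta(v+1)$ in the complex case and $k=\theta(v)$ in the real case, and use \eqref{eq:theta}. The real case with $v=0$ is covered by (a).
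\end{proof}

\section{Bounds for real rank loci}\label{sec:cons}

We return to the affine matrices of \cite{HNS15}. An input is a tuple $(H_0,\ldots,H_n)\in\Hank_m(\RR)^{n+1}$.

\begin{corollary}\label{cor:affine}
If $n\ge\kappa(m)$, and in particular if $n\ge\theta(\val(m))$, then $\cH_{m-1}\cap\RR^n\ne\emptyset$ for all inputs outside a proper algebraic subset. If $n<\kappa(m)$, then $\cH_{m-1}\cap\RR^n=\emptyset$ on a non-empty Euclidean open set of inputs.
\end{corollary}

\begin{proof}
If $n<\kappa(m)$, the bases of non-singular spaces of dimension $n+1$ form the required open set. Let $n\ge\kappa(m)$, and take an input with empty real locus. Some non-trivial real combination $\sum_{i=0}^nx_iH_i$ is singular, and necessarily $x_0=0$. Say $x_1\ne0$. After replacing $H_1$ by $H_1-\varepsilon H_0$, the same singular matrix is a combination in which $H_0$ has coefficient $\varepsilon x_1\ne0$. So the perturbed input has a non-empty real locus. The inputs with empty real locus thus form a semi-algebraic set without interior, and such a set lies in a proper algebraic subset.
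\end{proof}

For $0\le c<m$, let $\kappa(m,c)$ be the largest dimension of a subspace of $\Hank_m(\RR)$ whose non-zero members have rank at least $m-c$.

\begin{corollary}\label{cor:corank}
Let $v=\max_{|j|\le c}\val(m+j)$. Then $\kappa(m,c)\le2v+4c+2$. If $m$ is large enough in terms of $v$ and $c$, then $\kappa(m,c)\ge\theta(v)\ge2v-3$.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main}(b) in a size $m+j$ with $|j|\le c$ and $\val(m+j)=v$. If $j\ge0$, delete the last $j$ rows and columns. If $j<0$, extend the defining sequences by zeros. In both cases the resulting matrices have size $m$ and rank at least $m-|j|$.

For the upper bound we combine the rectangular Hankel matrix used in \cite[Section 2]{HNS15} with an argument of Atiyah \cite{Atiyah}. Let $H$ be a real linear family on $\RR^k$ of defect at most $c$, and let $\tilde H(x)$ be the $(m+c)\times(m-c)$ Hankel matrix with the same entries. A non-zero $u\in\cP_{m-c}$ in its kernel would give $c+1$ independent vectors $u,tu,\ldots,t^cu$ in the kernel of $H(x)$. So $\tilde H(x)$ is injective for $x\ne0$.

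Let $\xi$ be the tautological line bundle on $\RP^{k-1}$. It follows that $(m+c)\xi$ is the sum of a trivial bundle and a bundle of rank $2c$. Hence, in $KO(\RP^{k-1})$,
\[
0=\gamma^{2c+1}\bigl((m+c)(\xi-1)\bigr)=4^c\binom{m+c}{2c+1}(\xi-1).
\]
By \cite{Adams62}, a relation $N(\xi-1)=0$ with $N>0$ implies $k\le\rho(N)\le2\,\val(N)+2$. The binomial coefficient divides the least common multiple of $m-c,\ldots,m+c$, so $\val(N)\le2c+v$.
\end{proof}

\section{Proof of Proposition \ref{prop:lin}}\label{sec:lin}

Fix $k\ge2$ and put $M=2^{k-1}$. We approximate the given odd family by a Schur complement in a Hankel limit.

\subsection{Schur functions}

Call a linear family $B=(h_{a+b})_{0\le a,b\le M}$ over $\KK$ \emph{admissible} if its block $S=(h_{a+b})_{1\le a,b\le M}$ has defect $0$. This block is the restriction of $B$ to $t\cP_M$. The Schur complement $g=\det B/\det S$ is an odd continuous function on $S^{k-1}$, which we call a \emph{Schur function}. Scaling $B$ shows that a non-zero multiple of a Schur function is a Schur function. So the finite sums of Schur functions form a $\KK$-vector space $\mathcal S$.

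\begin{lemma}\label{lem:schur}
There is a non-zero smooth function $G\colon\RR^k\setminus\{0\}\to\RR$, with $G(\lambda x)=\lambda^{-1}G(x)$ for all real $\lambda\ne0$, such that the restriction of $G\circ L$ to $S^{k-1}$ lies in $\mathcal S$ for every $L\in\GL(k,\RR)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:seed} there is a real linear family $S=(h_{a+b})_{1\le a,b\le M}$ of defect $0$. Put
\[
G=(S^{-1})_{11}=\frac{\det(h_{a+b})_{2\le a,b\le M}}{\det S}.
\]
After a small perturbation of $S$, the numerator is not identically zero.

The entries $h_0$ and $h_1$ do not occur in $S$. For a real linear form $\ell$, complete $S$ to an admissible family by $h_0=0$ and $h_1=\ell$. Its Schur function is
\[
g_\ell=-(\ell,h_2,\ldots,h_M)\,S^{-1}\,(\ell,h_2,\ldots,h_M)^T .
\]
Hence $2g_0-g_\ell-g_{-\ell}=2\ell^2G$. Summing over $\ell=x_1,\ldots,x_k$ shows that the restriction of $G$ to the sphere lies in $\mathcal S$. The same argument for the family $S\circ L$ gives $G\circ L$.
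\end{proof}

\subsection{Intermediate result}

The next lemma is an irreducibility statement for a degenerate principal series of $\GL(k,\RR)$, a subject treated in general in \cite{HL}. We give a direct proof.

\begin{lemma}\label{lem:dense}
The space $\mathcal S$ is uniformly dense in the space of odd continuous functions $S^{k-1}\to\KK$.
\end{lemma}

\begin{proof}
It is enough to approximate real functions. Identify the odd continuous real functions on the sphere with the Banach space $V$ of continuous $F\colon\RR^k\setminus\{0\}\to\RR$ such that $F(\lambda x)=\lambda^{-1}F(x)$ for $\lambda\neq0$. The group $\GL(k,\RR)$ acts on $V$ by bounded operators. Let $W$ be the closed span of the functions $G\circ L$. It is invariant, and by Lemma~\ref{lem:schur} it suffices to prove that $W=V$.

For odd $d$, let $V_d$ consist of the functions $h/|x|^{d+1}$ with $h$ a harmonic form of degree $d$. The $V_d$ are pairwise non-isomorphic irreducible representations of the orthogonal group, and their sum is dense in $V$. The projection onto $V_d$ is a weighted average over the orthogonal group, so it preserves $W$. Thus $W$ contains $V_d$ as soon as one of its members has a non-zero component in $V_d$. Since $G\ne0$, this happens for some $d$.

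Suppose that $V_d\subset W$, and let $h=\re(x_1+ix_2)^d$. Differentiating the action of the matrices $\mathrm{diag}(\lambda,1,\ldots,1)$ at $\lambda=1$, we see that $W$ contains $x_1\partial_1(h/|x|^{d+1})$. On the sphere this function is
\begin{equation}\label{eq:der}
x_1\partial_1h-(d+1)x_1^2h .
\end{equation}
Its component in $V_{d+2}$ is non-zero, because $|x|^2$ does not divide $x_1^2h$. For any harmonic form $p$ of degree $j\ge1$, the form
\[
x_1p-\frac{|x|^2\,\partial_1p}{2j+k-2}
\]
is harmonic. Applying this to $p=h$ and $p=\partial_1h$, we find that for $d\ge3$ the component of \eqref{eq:der} in $V_{d-2}$ is
\[
\Bigl(1-\frac{d+1}{2d+k-2}\Bigr)\frac{\partial_1^2h}{2d+k-4}
=\frac{(d+k-3)\,\partial_1^2h}{(2d+k-2)(2d+k-4)}\ne0 .
\]
So $W$ contains $V_{d+2}$, and also $V_{d-2}$ if $d\ge3$. It therefore contains every $V_d$.
\end{proof}

\subsection{Conclusion}

Let $T$ be an odd family of size $s$ and defect $c$. Expand it in evaluation forms at $2s-1$ distinct points. The coefficients are odd continuous functions of $x$, and by Lemma~\ref{lem:dense} each can be approximated by a sum of Schur functions. We obtain admissible families $B_1,\ldots,B_N$, with blocks $S_j$ and Schur functions $g_j$, and points $\tau_1,\ldots,\tau_N$, such that
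\[
T'(x)(u,w)=\sum_{j=1}^Ng_j(x)\,u(\tau_j)\,w(\tau_j)
\]
is close enough to $T$ to have defect at most $c$.

Let $A$ be the Hankel limit built from these data in Lemma~\ref{lem:glue}(c). For $x\in S^{k-1}$, completing the square in each of $u_1,\ldots,u_N$ shows that $A(x)$ is congruent to
\[
T'(x)\oplus S_1(x)\oplus\cdots\oplus S_N(x).
\]
So $A$ has defect at most $c$, and there is a linear family of size $s+NM$ and defect at most $c$. By Lemmas~\ref{lem:glue}(a) and~\ref{lem:seed}, its size can be increased by any multiple of $M$ without increasing the defect. \qed

\section{Proof of Proposition \ref{prop:deg}}\label{sec:deg}

\subsection{Known results}

We write $\pi_j^s$ for the stable homotopy groups of spheres and $\eta$ for the Hopf map and its suspensions. We rely on the following results.

\begin{itemize}
\item[(R1)] \emph{Landweber's theorem} \cite[Theorem 2.2]{Landweber}, see also \cite[Corollary 1.2]{GI}. For $j\ge1$, the degrees on fixed points of stable equivariant maps $S^{j\sigma}\to S^0$ form the group $2^{\lambda(j)}\ZZ$, where
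\[
\lambda(1),\ldots,\lambda(8)=1,2,3,4,4,4,4,5,\qquad\lambda(j+8)=\lambda(j)+4 .
\]
In particular, the fixed degree of an equivariant map $X_{l+j}\to X_l$ is divisible by $2^{\lambda(j)}$.

\item[(R2)] \emph{James' exponent theorem} \cite{James57}. The $2$-primary torsion of $\pi_i(S^3)$ is annihilated by $4$.

\item[(R3)] \emph{Low-dimensional groups} \cite{Toda}. The composite $\eta^4$ vanishes in $\pi_7(S^3)$, and
\[
\pi_9(S^3)=\ZZ/3,\qquad\pi_{10}(S^2)=\pi_{10}(S^3)=\ZZ/15,\qquad\pi_{11}(S^3)=\ZZ/2 .
\]
The groups $\pi_2^s,\ldots,\pi_7^s$ are $\ZZ/2$, $\ZZ/24$, $0$, $0$, $\ZZ/2$, $\ZZ/240$, the first being generated by $\eta^2$. The stabilization $\pi_{11}(S^5)\to\pi_6^s$ is an isomorphism. The $J$-homomorphism $\pi_j(SO)\to\pi_j^s$ is onto for $j=1,3$.

\item[(R4)] \emph{Equivariant stable maps} \cite{Adams84,May}. A stable equivariant self-map of $S^0$ is determined by its ordinary degree and its degree on fixed points. If the involution on a finite complex $Z$ is free away from the base point, stable equivariant maps $Z\to S^0$ correspond naturally to ordinary stable maps from the orbit space to $S^0$. Every stable equivariant map $S^{j\sigma}\to S^0$ is represented by an equivariant map $X_{l+j}\to X_l$ if $l\ge j\ge1$.
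\end{itemize}

The last statement is the surjective case of the equivariant Freudenthal theorem \cite[Theorem IX.1.4]{May}. Since $X_l$ is $l$-connected with connected fixed set, its hypotheses read $l+j+1\le2l+1$, $1\le2\cdot0+1$ and $1\le l$.

We add two elementary remarks. First, $X_{k+1}$ is obtained from $X_k$ by attaching two discs exchanged by the involution. So an equivariant map on $X_k$ extends to $X_{k+1}$ if and only if its underlying class is zero.

Second, the Hopf map $S^3\to\CP^1$ commutes with complex conjugation. It is thus an equivariant map $X_2\to X_1$, of fixed degree $\pm2$. Its smash products with the spheres $S^{j\sigma}$ are equivariant maps $X_{k+1}\to X_k$ of fixed degree $\pm2$ and underlying class $\eta$. Hence $2D_k\subset D_{k+1}$. Since $D_2=\ZZ$, each $D_k$ with $k\ge2$ is generated by a power of two.

\subsection{The two obstructions}

\begin{lemma}\label{lem:hopf}
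Let $f\colon X_k\to X_2$ be equivariant of fixed degree $n\ge0$. There is an equivariant map $f'\colon X_k\to X_4$ of fixed degree $\binom n2$, whose underlying class is the image of that of $f$ under the James--Hopf invariant $\pi_{k+1}(S^3)\to\pi_{k+1}(S^5)$.
\end{lemma}

\begin{proof}
Let $Y=S^{2\sigma}$, and let $JY$ be the free topological monoid on $Y$ with unit $\infty$. James' map $\phi_Y\colon JY\to\Omega(S^1\wedge Y)$ sends a word to the concatenation of the meridians through its letters. It is a weak equivalence \cite{James55}. It is equivariant if the time spent on a meridian is an invariant function of the letter, which we assume. The word $o_n$ made of $n$ copies of the fixed point $0\in Y$ is sent to a loop of degree $n$ in the fixed circle.

The adjoint $S^{k\sigma}\to\Omega X_2$ of $f$ sends $\infty$ to the constant loop, and $0$ to a loop of degree $n$ in the fixed circle. After an equivariant homotopy, the latter is $\phi_Y(o_n)$. The involution of $S^{k\sigma}$ is free outside $\{0,\infty\}$. So the lifting principle gives a based equivariant lift $S^{k\sigma}\to JY$ that sends $0$ to $o_n$.

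The James--Hopf invariant is induced by the map
\[
JY\to J(Y\wedge Y),\qquad y_1\cdots y_r\longmapsto\prod_{a<b}(y_a\wedge y_b),
\]
with the factors in lexicographic order. This map is equivariant, and it sends $o_n$ to the word made of $\binom n2$ copies of $0\wedge0$. Compose the lift with it and with $\phi_{Y\wedge Y}$. Since $Y\wedge Y=S^{4\sigma}$, the adjoint of the composite is the required map $f'$.
\end{proof}

\begin{lemma}\label{lem:lower}
For $k\ge2$, one has $D_k\subset2^{e(k)}\ZZ$.
\end{lemma}

\begin{proof}
Let $k\ge3$ and let $n>0$ generate $D_k$. By (R1), $\val(n)\ge\lambda(k-2)$. This settles $k=3,4$ and shows that $n$ is even. For $k\ge5$, Lemma~\ref{lem:hopf} and (R1) also give
\[
\val(n)-1=\val\binom n2\ge\lambda(k-4).
\]
For $k=5,\ldots,12$, the maximum of $\lambda(k-2)$ and $\lambda(k-4)+1$ is $3,4,4,5,5,5,5,6$, which is $e(k)$. Both sides increase by $4$ when $k$ increases by $8$.
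\end{proof}

\subsection{Extension results}

\begin{lemma}\label{lem:period}
For $l\ge8$, one has $8D_l\subset D_{l+4}$ and $16D_l\subset D_{l+8}$.
\end{lemma}

\begin{proof}
Let $j$ be $3$ or $7$. By (R1) and (R4) there is an equivariant map $g\colon X_{l+j}\to X_l$ of fixed degree $2^{\lambda(j)}$, that is $8$ or $16$. Since $l\ge8$, its underlying class $y$ lies in the stable group $\pi_j^s$. The involutions of the source and the target have degrees $(-1)^{l+j}$ and $(-1)^l$. As $j$ is odd, equivariance gives $y=-y$. In $\ZZ/24$ and in $\ZZ/240$, such an element is divisible by $4$.

Let $f\colon X_l\to X_2$ be equivariant. The underlying class $f_*(y)$ of $f\circ g$ is annihilated by $2$ and divisible by $4$ in the finite group $\pi_{l+j+1}(S^3)$. By (R2) it is zero. So $f\circ g$ extends to $X_{l+j+1}$.
\end{proof}

One low-dimensional step needs a separate argument.

\begin{lemma}\label{lem:six}
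Every stable equivariant map $S^{6\sigma}\to S^0$ has underlying class zero.
\end{lemma}

\begin{proof}
It suffices to show that such a map extends to $S^{7\sigma}$. Since $\lambda(6)=\lambda(7)$, we may subtract a map that extends and assume that the degree on fixed points is zero. The restriction to $S^0$ then has both degrees zero, so it vanishes by (R4). The map therefore factors through $S^{6\sigma}/S^0$.

The orbit space of $S^{j\sigma}/S^0$ is $\Sigma(\RP^{j-1}_+)$, which is stably $S^1\vee\Sigma\RP^{j-1}$. By (R4) it remains to show that every stable map $\zeta\colon\Sigma\RP^5\to S^0$ extends to $\Sigma\RP^6$. The latter space has one cell in each dimension from $2$ to $7$, besides the base point.

Through the $J$-homomorphism, a based map from a finite complex to $SO$ defines a stable map from that complex to $S^0$. We use this to construct two stable maps on $\Sigma\RP^6$.
\begin{itemize}
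\item The reflection map $\RP^6\to SO$ restricts on $\RP^1$ to the generator of $\pi_1(SO)$. Suspending the associated stable map and composing with $\eta$ gives $\alpha\colon\Sigma\RP^6\to S^0$, which is $\eta^2$ on the $2$-cell.
\item Let $\RP^6\to\CP^3$ be a cellular map representing the non-zero class in $H^2(\RP^6;\ZZ)$. On $\RP^2$ it is homotopic to the collapse onto $S^2=\CP^1$. The standard map $\Sigma\CP^3\to SU\to SO$ restricts on $\Sigma\CP^1$ to a generator of $\pi_3(SO)$. Together they give $\beta\colon\Sigma\RP^6\to S^0$, whose restriction to $\Sigma\RP^2$ is the collapse onto $S^3$ followed by a generator of $\pi_3^s$.
\end{itemize}
Subtracting a multiple of $\alpha$ and then a multiple of $\beta$, we may assume that $\zeta$ vanishes on $\Sigma\RP^2$. Since $\pi_4^s=\pi_5^s=0$, it vanishes on $\Sigma\RP^4$, and so factors through the top cell $S^6$. The $7$-cell is attached to this cell with degree $2$, and $2\pi_6^s=0$. Hence $\zeta$ extends.
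\end{proof}

\begin{lemma}\label{lem:eleven}
One has $D_{10}=D_{11}$.
\end{lemma}

\begin{proof}
Restriction gives $D_{11}\subset D_{10}$. Let $f\colon X_{10}\to X_2$ be equivariant of non-negative fixed degree, and let $f'\colon X_{10}\to X_4$ be given by Lemma~\ref{lem:hopf}. By Lemma~\ref{lem:six}, the underlying class of $f'$ is stably zero. By (R3) it is zero in $\pi_{11}(S^5)$. In James' exact sequence \cite{James57}
\[
\pi_{10}(S^2)\longrightarrow\pi_{11}(S^3)\longrightarrow\pi_{11}(S^5),
\]
the first group is $\ZZ/15$ and the second is $\ZZ/2$. So the second arrow, which is the James--Hopf invariant, is injective. Thus $f$ has underlying class zero and extends to $X_{11}$.
\end{proof}

\subsection{Conclusion}

By Lemma~\ref{lem:lower}, it remains to show that $2^{e(k)}\in D_k$.

Composites of Hopf maps give $2^{k-2}\in D_k$, which settles $k\le6$. The composite $X_6\to X_2$ has underlying class $\eta^4=0$. So $16\in D_7$, and then $32\in D_8$.

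The groups $\pi_9(S^3)$ and $\pi_{10}(S^3)$ have odd order. Taking odd multiples and extending twice, we find an odd multiple of $32$ in $D_{10}$. Since $D_{10}$ is generated by a power of two, $32\in D_{10}\subset D_9$. By Lemma~\ref{lem:eleven}, $32\in D_{11}$.

Hopf maps now give $64\in D_{12}$, $128\in D_{13}$ and $256\in D_{14}$. The first inclusion of Lemma~\ref{lem:period}, with $l=11$, gives $256\in D_{15}$. This proves the claim for $k\le15$. The second inclusion, starting from $l=8,\ldots,15$, proves it for all larger $k$. \qed

\section{Numerical values}\label{sec:values}

Table~\ref{tab} lists the largest dimension of a non-singular space of real matrices of size $m=2^v\cdot(\text{odd})$. The first two rows are those of \cite{Adams62,ALP}.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccccccccc|}
\hline
$v$&0&1&2&3&4&5&6&7&8&9&10\\
\hline\hline
all matrices&1&2&4&8&9&10&12&16&17&18&20\\
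symmetric&1&2&3&5&9&10&11&13&17&18&19\\
Hankel or Toeplitz&1&2&3&4&5&7&11&12&13&15&19\\
\hline
\end{tabular}
\caption{The last row is an upper bound for every $m$. It is attained for every $m$ if $v\le4$, and for $m\ge m_0(v)$ otherwise.}
\label{tab}
\end{table}

For example, a generic linear Hankel matrix of size $16$ in five variables always drops rank at a real point, whereas symmetric matrices of that size need nine variables. For large odd multiples of $64$, both classes need eleven. The smallest size that Theorem~\ref{thm:main} leaves undecided for real matrices is $m=32$, where $\kappa(32)$ is $6$ or $7$.

\begin{thebibliography}{99}

\bibitem{Adams62} J.~F. Adams. Vector fields on spheres. \emph{Ann. of Math.} 75 (1962), 603--632.

\bibitem{Adams84} J.~F. Adams. Prerequisites (on equivariant stable homotopy) for Carlsson's lecture. In \emph{Algebraic Topology, Aarhus 1982}, Lecture Notes in Math. 1051, Springer, 1984, 483--532.

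\bibitem{ALP} J.~F. Adams, P.~D. Lax, R.~S. Phillips. On matrices whose real linear combinations are nonsingular. \emph{Proc. Amer. Math. Soc.} 16 (1965), 318--322.

\bibitem{Atiyah} M.~F. Atiyah. Immersions and embeddings of manifolds. \emph{Topology} 1 (1962), 125--132.

\bibitem{AB} M.~F. Atiyah, R.~Bott. On the periodicity theorem for complex vector bundles. \emph{Acta Math.} 112 (1964), 229--247.

\bibitem{AuYeung} Y.-H. Au-Yeung. On matrices whose nontrivial real linear combinations are nonsingular. \emph{Proc. Amer. Math. Soc.} 29 (1971), 17--22.

\bibitem{Bredon} G.~E. Bredon. Equivariant stable stems. \emph{Bull. Amer. Math. Soc.} 73 (1967), 269--273.

\bibitem{Brockett} R.~W. Brockett. Some geometric questions in the theory of linear systems. \emph{IEEE Trans. Automat. Control} 21 (1976), 449--455.

\bibitem{Causin} A.~Causin. On the dimension of some real, bounded rank, matrix spaces. arXiv:0911.1810, 2009.

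\bibitem{CP} A.~Causin, G.~P. Pirola. A note on spaces of symmetric matrices. arXiv:math/0702270, 2007.

\bibitem{FFL} D.~Falikman, S.~Friedland, R.~Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. \emph{Pacific J. Math.} 207 (2002), 157--176.

\bibitem{Ferman} A.~Ferman. The complete extended Euclidean scheme is not in piecewise arithmetic $\mathrm{AC}^0$. arXiv:2608.01987, 2026.

\bibitem{GI} B.~J. Guillou, D.~C. Isaksen. The Bredon--Landweber region in $C_2$-equivariant stable homotopy groups. arXiv:1907.01539, 2019.

\bibitem{HNS15} D.~Henrion, S.~Naldi, M.~Safey El Din. Real root finding for rank defects in linear Hankel matrices. In \emph{Proceedings of ISSAC 2015}, ACM, 2015.

\bibitem{HL} R.~Howe, S.~T. Lee. Degenerate principal series representations of $\GL_n(\CC)$ and $\GL_n(\RR)$. \emph{J. Funct. Anal.} 166 (1999), 244--309.

\bibitem{James55} I.~M. James. Reduced product spaces. \emph{Ann. of Math.} 62 (1955), 170--197.

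\bibitem{James57} I.~M. James. On the suspension sequence. \emph{Ann. of Math.} 65 (1957), 74--107.

\bibitem{Landweber} P.~S. Landweber. On equivariant maps between spheres with involutions. \emph{Ann. of Math.} 89 (1969), 125--137.

\bibitem{May} J.~P. May et al. \emph{Equivariant Homotopy and Cohomology Theory}. CBMS Regional Conference Series in Mathematics 91, Amer. Math. Soc., 1996.

\bibitem{Segal} G.~Segal. The topology of spaces of rational functions. \emph{Acta Math.} 143 (1979), 39--72.

\bibitem{Toda} H.~Toda. \emph{Composition Methods in Homotopy Groups of Spheres}. Annals of Mathematics Studies 49, Princeton University Press, 1962.

\end{thebibliography}

\end{document}
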